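\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{Def}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spn}{span}

\title{Which means can be estimated in Probabilistic PCA when Missing Not At Random variables mask each other?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic principal component analysis (PPCA) can be performed with Missing Not At Random (MNAR) values, without modelling the mechanism, by using pivot variables, which are always observed and have no direct effect on missingness. This is well understood when each variable masks only itself. We ask what can be estimated when the variables also mask each other along a directed graph, and we answer for every graph and every rank. The loading matrix can always be estimated at rate $n^{-1/2}$, at any noise level. The means are harder. Choose a latent direction, delete the variables whose loadings are orthogonal to it, and take a strongly connected component of the remaining graph. The sum of the means over this component, weighted by the loadings in that direction, can be estimated at rate $n^{-1/2}$. We prove that, when masks may be correlated, these sums span all the identifiable linear functions of the missing means. If observation probabilities are bounded below, every other linear function has minimax rate $(\log n)^{-1/2}$, which is the rate available with no pivot at all. This dichotomy persists with conditionally independent masks and an arbitrarily small proportion of missing values. In ranks one and two, for loadings in general position, the criterion for an individual mean is purely graphical.
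\end{abstract}

\section{Introduction}

What can be learned from an incomplete data set depends on why its entries are missing. In the terminology that goes back to Rubin \cite{rubin}, values are Missing Completely At Random (MCAR) when missingness is unrelated to the data, Missing At Random when it is explained by observed values, and Missing Not At Random (MNAR) otherwise. The most studied MNAR mechanism is self-masking, in which a variable drives its own absence. Variables can also mask each other. For example, a respondent may withhold her income because of her debts, and her debts because of her income.

Several methods avoid modelling the mechanism. They use a regression that is unaffected by selection on its covariates, and invert it. This was done for self-masked Gaussian data by Brown \cite{brown}, for a block of variables that are missing together by Little and Wang \cite{littlewang}, and for regression and linear graphical models in \cite{tang,mohan}; see also \cite{muthen} for factor models. Sportisse, Boyer and Josse \cite{sbj} brought the idea to PPCA \cite{tipping} of rank $r$. They allow each mask to depend on all the variables except $r$ \emph{pivot variables}, and they run simulations in which masks depend on several missing variables. Their identifiability result, however, concerns self-masking. For the general mechanism, their consistency results assume that certain complete-case coefficients can be estimated and, for covariances, that the noise vanishes.

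General identifiability theory does not settle this case. The complete graphical criterion of Nabi et al.\ \cite{nabi} is nonparametric, and it rules out every graph with a self-masked variable. Shadow variables give a necessary and sufficient condition for the mean of a single incomplete outcome \cite{wli}. For several outcomes, they give sufficient completeness conditions in self-censoring models and their blockwise version \cite{yli}. At the other extreme, if observation probabilities are only assumed to be bounded below, Gaussian parameters can be estimated at logarithmic rates and no faster \cite{ma,verchand}. To our knowledge, it has not been asked which patterns of mutual masking a low-rank structure can overcome.

\paragraph{Contributions.} We keep the PPCA model and the pivots of \cite{sbj}, and we describe which variable may mask which by an arbitrary directed graph.
\begin{itemize}
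\item We determine exactly which parameter values can give the same observed distribution (Theorem~\ref{thm:id}). The loading matrix is always identifiable. The mean is identifiable along an explicit subspace $\cL$, built from the strongly connected components left after deleting vertices, and along no other direction.
\item We turn this into conditions on the graph alone (Proposition~\ref{prop:graph}). For $r\le2$ and loadings in general position, a mean is lost exactly when its variable is one of $r+1$ vertices that cannot be separated by deleting $r-1$ vertices. This description fails for $r=3$.
\item We give closed-form estimators of the loading matrix and of the identifiable part of the mean. They converge at rate $n^{-1/2}$ at any fixed noise level (Proposition~\ref{prop:upper}).
\item We find the minimax rate of every linear function of the missing means (Theorem~\ref{thm:rates}). It is $n^{-1/2}$ on $\cL$ and $(\log n)^{-1/2}$ outside $\cL$, whether or not the masks are conditionally independent. For the general mechanism of \cite{sbj}, no polynomial rate is possible outside $\cL$ even if the masks are both independent and smooth (Proposition~\ref{prop:smooth}).
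\end{itemize}
The estimators extend the classical inverted regressions. The main work is the converse, which shows that all the missing-data patterns together reveal nothing more.

\section{PPCA model with a masking graph: identifiability}\label{sec:model}

\paragraph{Setting.} The data consist of $n$ independent copies of an incomplete row, whose full version is
\begin{equation}\label{eq:model}
Y=\alpha+B^\top W+\epsilon\in\R^p,\qquad W\sim\mathcal N(0,\mathrm{Id}_r),\qquad \epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_p),
\end{equation}
with $W$ and $\epsilon$ independent. As in \cite{sbj}, the rank $r$ and the noise level $\sigma^2>0$ are known. The columns of $B\in\R^{r\times p}$ are $b_1,\dots,b_p$. We write $B_T$ for the submatrix of columns in $T$, and $\spn B_T$ for its column space, with $\spn B_\emptyset=\{0\}$. The density of $\mathcal N(\alpha,\Sigma)$, where $\Sigma=B^\top B+\sigma^2\mathrm{Id}_p$, is denoted by $\phi_\alpha$.

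The variables are split into pivots $\cJ$, other fully observed variables $\cK$ (possibly none), and $d$ MNAR variables $\cM$. Put $\cO=\cJ\cup\cK$. Vectors in $\R^{\cM}$ are extended by zero to $\R^p$. For $m\in\cM$, the mask $\Omega_m$ is $1$ if $Y_m$ is observed and $0$ otherwise. The event $\{\Omega_T=1\}$ means that all variables in $T$ are observed. Each $m\in\cM$ has a known set $S_m\subset\cM$, containing $m$, of variables on which its mask may depend. We assume the following.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} $|\cJ|=r$ and $B_\cJ$ is invertible. We fix the rotation of the latent space by taking $B_\cJ$ symmetric positive definite.
\item\label{A2} There is an unobserved variable $U$, independent of $Y$, such that the masks are independent given $(Y,U)$, and
\[
\PP(\Omega_m=1\mid Y,U)=\pi_m(Y_{S_m},Y_\cK,U),\qquad m\in\cM .
\]
\item\label{A3} $\PP(\Omega_\cM=1)>0$.
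\end{enumerate}
The functions $\pi_m$ and the law of $U$ are unknown and arbitrary. The variable $U$ represents common causes of missingness, such as a hurried interviewer. When $U$ is constant, we speak of \emph{independent masks}.

The \emph{masking graph} $D$ has vertex set $\cM$ and an edge $k\to m$ for each $k\in S_m\setminus\{m\}$. Self-masking corresponds to the graph with no edges, and the general mechanism of \cite{sbj} to the complete graph. For $T\subset\cM$, let
\[
S_T=\bigcup_{m\in T}S_m,\qquad \partial T=S_T\setminus T .
\]
The graph obtained by deleting the vertices in $Z$ is $D-Z$. Its \emph{strong components} are its classes of mutually reachable vertices.

\begin{Def}\label{def:L}
Let $\cL=\cL(D,B)\subset\R^\cM$ be the span of the vectors
\[
\big(u^\top b_m\,\mathbf 1_{m\in C}\big)_{m\in\cM},
\]
where $Z\subset\cM$, the vector $u\in\R^r$ is orthogonal to $\spn B_Z$, and $C$ is a strong component of $D-Z$.
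\end{Def}

\begin{lem}\label{lem:forms}
For $\delta\in\R^\cM$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\delta\in\cL^\perp$, that is, $B_C\delta_C\in\spn B_Z$ for every $Z$ and every strong component $C$ of $D-Z$.
\item $B_T\delta_T\in\spn B_{\partial T}$ for every $T\subset\cM$.
\item For every $T\subset\cM$, some $g_T\in\ker B$ is supported in $S_T$ and agrees with $\delta$ on $T$.
\end{enumerate}
\end{lem}

\paragraph{Model identifiability.} Call two values of $(\alpha,B)$ satisfying \ref{A1} \emph{indistinguishable} if each can be equipped with a mechanism satisfying \ref{A2} and \ref{A3} so that the observed distributions coincide.

\begin{theorem}\label{thm:id}
The values $(\alpha,B)$ and $(\alpha',B')$ are indistinguishable if and only if
\[
B=B',\qquad \alpha_\cO=\alpha'_\cO,\qquad \alpha'_\cM-\alpha_\cM\in\cL(D,B)^\perp .
\]
In particular, $v^\top\alpha_\cM$ is identifiable if and only if $v\in\cL$.

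The two mechanisms can be chosen to ignore $Y_\cK$ and to satisfy $\PP(\Omega_\cM=1\mid Y=y)>0$ for every $y$. If $\alpha'=\alpha+t\delta$ with $\delta\in\cL^\perp$, then for any $\eta>0$ and all small enough $t>0$, they can also be chosen to satisfy $\PP(\Omega_\cM=1)\ge1-\eta$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:id}. Since the mechanisms ignore $Y_\cK$, adding pivots beyond the first $r$ does not enlarge $\cL$. For the complete graph, $\cL^\perp=\ker B_\cM$. Thus, when $d>r$, no estimator of the mean is consistent over the whole class of mechanisms considered in \cite{sbj}, and some restriction on the masking is necessary.

\paragraph{Graphical criteria.} Say that the loadings are in \emph{general position} if every family of at most $r$ of the $b_m$, $m\in\cM$, is linearly independent. Only sets $Z$ with $|Z|<r$ then contribute to $\cL$. Call two vertices \emph{inseparable} if they stay in the same strong component whenever fewer than $r$ other vertices are deleted. An \emph{obstruction} is a set of $r+1$ pairwise inseparable vertices. For undirected graphs, inseparable sets are studied in \cite{blocks}.

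\begin{prop}\label{prop:graph}
Assume that the loadings are in general position.
\begin{enumerate}[label=(\roman*)]
\item If $m$ belongs to an obstruction, then $\alpha_m$ is not identifiable.
\item If $r\le2$, then $\cL^\perp$ is spanned by the vectors of $\ker B$ supported on obstructions. Hence $\alpha_m$ is identifiable if and only if $m$ belongs to no obstruction.
\item Suppose that $\cM$ can be ordered so that each vertex, after deletion of fewer than $r$ suitably chosen other vertices, has no later vertex in its strong component. Then all the means are identifiable.
\end{enumerate}
\end{prop}

In rank one, a mean is therefore identifiable exactly when its variable lies on no directed cycle. Condition (iii) holds if every mask depends on at most $r$ MNAR variables, or if every MNAR variable affects at most $r$ masks, or if $r-1$ vertices meet all directed cycles. A higher rank allows more vertices to be deleted, and so tolerates more mutual masking.

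\section{Estimators and optimal rates}\label{sec:est}

We first illustrate the argument with three variables. The proofs for the general case are in Appendix~\ref{app:est}.

\subsection{Toy example: two MNAR variables and one pivot}

Take $r=1$, $B=(1,1,1)$, $\cM=\{1,2\}$, $\cJ=\{3\}$ and $\alpha_3=0$.

\subparagraph{One-way masking.} Let $S_1=\{1\}$ and $S_2=\{1,2\}$. The regression of $Y_3$ on $Y_1$ is unaffected by conditioning on $\Omega_1=1$. The regression of $Y_3$ on $(Y_1,Y_2)$ is unaffected by conditioning on $\Omega_1=\Omega_2=1$. This gives
\[
\alpha_1=\E[Y_1-(1+\sigma^2)Y_3\mid\Omega_1=1],\qquad
\alpha_1+\alpha_2=\E[Y_1+Y_2-(2+\sigma^2)Y_3\mid\Omega_1=\Omega_2=1].
\]

\subparagraph{Mutual masking.} If $S_1=S_2=\{1,2\}$, the first equation is lost. For $\delta=(1,-1,0)$, the ratio $\phi_{\alpha+\delta}/\phi_\alpha$ depends only on $y_1-y_2$. Let the two variables be observed or missing together. Observe them with probability $\phi_{\alpha+\delta}/(\phi_\alpha+\phi_{\alpha+\delta})$ when the mean is $\alpha$, and with probability $\phi_\alpha/(\phi_\alpha+\phi_{\alpha+\delta})$ when it is $\alpha+\delta$. As in the logistic counterexamples of \cite{miao}, the observed distributions coincide.

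For a general graph this construction is unavailable, because no single mask need have access to all the variables that are shifted.

\subsection{Estimation of the loading matrix and of the means}

By \ref{A1}, $B_\cJ=(\Sigma_{\cJ\cJ}-\sigma^2\mathrm{Id}_r)^{1/2}$. Define
\[
X=B_\cJ^{-1}(Y_\cJ-\alpha_\cJ),\qquad G_T=\sigma^2\mathrm{Id}_r+\sum_{k\in S_T\cup\cK}b_kb_k^\top ,
\]
and let $P_T$ be the orthogonal projector onto $(\spn B_{\partial T})^\perp$.

\begin{lem}\label{lem:reg}
Assume \ref{A1}--\ref{A3}. Let $\Gamma$ and $V$ be the slope and the residual covariance in the population least-squares regression, with intercept, of $X$ on $Y_{\cM\cup\cK}$ given $\Omega_\cM=1$. Then
\begin{equation}\label{eq:B}
B_{\cM\cup\cK}=\big(\sigma^{-2}V-B_\cJ^{-2}\big)^{-1}\Gamma .
\end{equation}
Moreover, for every $T\subset\cM$,
\begin{equation}\label{eq:mean}
P_TB_T\alpha_T=P_T\,\E\big[B_TY_T+B_\cK(Y_\cK-\alpha_\cK)-G_TX\;\big|\;\Omega_T=1\big].
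\end{equation}
\end{lem}

The variables in $\partial T$ affect the event $\{\Omega_T=1\}$ and may be missing on it. They enter the regression only through their loadings, so the projector $P_T$ removes them. The right side of \eqref{eq:mean} involves only observed values.

\subsection{Algorithm}

Let $\mathcal B$ be a compact set of matrices satisfying \ref{A1}, on which $\dim\cL$ and the ranks of all $B_Z$, $Z\subset\cM$, are constant. Any singleton qualifies. So does a small closed neighbourhood of almost every $B$, since these are ranks of matrices depending rationally on $B_\cM$.

\medskip
\noindent\textbf{Algorithm 1} (PPCA with a masking graph).
\begin{enumerate}[itemsep=0pt]
\item Estimate $\alpha_\cO$ and $B_\cJ$ from the empirical moments of all rows, and compute the resulting values of $X$.
\item Estimate $B_{\cM\cup\cK}$ by least squares on the complete rows and \eqref{eq:B}. Let $\hat B$ be a point of $\mathcal B$ nearest to the resulting estimate of $B$.
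\item For each $T$, form \eqref{eq:mean} with $\hat B$ in place of $B$ and empirical means in place of expectations.
\item Let $\hat a\in\R^\cM$ be the minimum-norm least-squares solution of these equations, projected onto the ball of radius $\sqrt d$.
\end{enumerate}
If a step is undefined, return $\hat a=0$ and a fixed element of $\mathcal B$. Only $O(d^r)$ sets $T$ are needed, as explained in Appendix~\ref{app:forms}.

\begin{prop}\label{prop:upper}
Fix $\gamma>0$. Uniformly over $B\in\mathcal B$, over $\|\alpha\|_\infty\le1$, and over mechanisms satisfying \ref{A2} and $\PP(\Omega_\cM=1)\ge\gamma$,
\[
\E\|\hat B-B\|+\E\|\hat a-\mathrm{Proj}_{\cL}\,\alpha_\cM\|=O(n^{-1/2}).
\]
\end{prop}

When $\alpha_m$ is identifiable, the imputation rule $\alpha_m+\Sigma_{m\cO}\Sigma_{\cO\cO}^{-1}(Y_\cO-\alpha_\cO)$ of \cite{sbj} can therefore be estimated at rate $n^{-1/2}$. When it is not, the identity $\alpha_m=\E[\Omega_mY_m]+\PP(\Omega_m=0)\,\E[Y_m\mid\Omega_m=0]$ shows that even the average of the missing entries is unidentifiable.

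\subsection{Minimax rates}

Two standard assumptions might be expected to recover the directions outside $\cL$. The first is a lower bound on observation probabilities, which makes Gaussian means identifiable from the tails \cite{ma}. The second is independence of the masks.

Fix $B$ satisfying \ref{A1}, and $\eta\in(0,1)$. Let $\cP_\eta$ consist of all pairs of a mean with $\|\alpha\|_\infty\le1$ and a mechanism satisfying \ref{A2} and
\[
\PP(\Omega_\cM=1\mid Y)\ge1-\eta .
\]
Let $\cP_\eta^{\rm ind}$ be the subclass with independent masks. For $v\in\R^\cM$, define
\[
\mathcal R_n(v,\cP)=\inf_{\hat\psi}\,\sup_{\cP}\ \E\,|\hat\psi-v^\top\alpha_\cM| .
\]

\begin{theorem}\label{thm:rates}
For every masking graph, every $v\neq0$, and both $\cP=\cP_\eta$ and $\cP=\cP_\eta^{\rm ind}$, as $n\to\infty$,
\[
\mathcal R_n(v,\cP)\asymp
\begin{cases}
n^{-1/2}&\text{if }v\in\cL,\\
(\log n)^{-1/2}&\text{if }v\notin\cL .
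\end{cases}
\]
The constants depend on $D$, $B$, $\sigma$, $\eta$ and $v$.
\end{theorem}

The logarithmic upper bound is known \cite{ma}, and it uses one column at a time. The lower bound says that, outside $\cL$, the pivots, the graph, independence of the masks and knowledge of $B$ together do not improve this rate. Its two hypotheses are an MCAR mechanism and a small perturbation of it.

For independent masks, the perturbation oscillates rapidly. The next result shows that, in a clique, bounding the oscillations does not restore any polynomial rate. For an integer $\beta\ge1$, let $\cP_\eta^{\beta}\subset\cP_\eta^{\rm ind}$ be the subclass in which all partial derivatives of the $\pi_m$ of orders $1$ to $\beta$ are bounded by one.

\begin{prop}\label{prop:smooth}
Let $C\subset\cM$ satisfy $C\subset S_m$ for all $m\in C$. Suppose that $v^\top\delta\ne0$ for some $\delta\in\ker B$ supported in $C$. Then $n^a\,\mathcal R_n(v,\cP_\eta^\beta)\to\infty$ for every $a>0$ and every $\beta$. For the complete graph, this applies to every $v\notin\cL$.
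\end{prop}

\section{Examples}\label{sec:ex}

In this section the loadings are in general position. By Theorems~\ref{thm:id} and~\ref{thm:rates}, ``identifiable'' can also be read as ``estimable at rate $n^{-1/2}$''.

\paragraph{Each mask depends on two other variables.} In the general MNAR experiment of \cite{sbj}, one has $d=10$ and $r=2$, and each mask depends on its own variable and on two others drawn at random. This design is at the boundary. With $r\ge3$, all the means would be identifiable for every draw. With $r=2$, the answer depends on the draw.
\begin{itemize}
\item Let $S_m=\{m,m+1,m+2\}$ modulo $10$. Every $D-\{z\}$ is strongly connected, so $\dim\cL=2$ and none of the ten means is identifiable.
\item Let $S_1=\{1,2,3\}$, $S_2=\{2,4,5\}$, $S_3=\{3,6,7\}$, $S_m=\{m,1,2\}$ for $m=4,5$, and $S_m=\{m,1,3\}$ for $m\ge6$. Proposition~\ref{prop:graph}(iii) applies to the order $10,9,\dots,1$. Delete vertex $3$ for $m\ge6$, vertex $2$ for $m=4,5$, and vertex $1$ for $m=2,3$. All ten means are identifiable.
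\end{itemize}

\paragraph{Symmetric masking.} Suppose that all edges go both ways. A graph of treewidth less than $r$ has an ordering in which each vertex reaches fewer than $r$ later vertices by paths whose interior vertices are earlier. Proposition~\ref{prop:graph}(iii) then applies. On the other hand, the branch vertices of a subdivision of $K_{r+1}$ are pairwise joined by $r$ internally disjoint paths, so they form an obstruction. For $r\le3$ these two cases are exhaustive \cite{diestel}. Hence all the means are identifiable exactly when $D$ has no edge ($r=1$), is a forest ($r=2$), or has no $K_4$ minor ($r=3$).

For any rank, consider $d>r$ repeated measurements with $S_m=\{k:|k-m|\le w\}$. This graph has treewidth at most $w$, and it contains $K_{r+1}$ if $w\ge r$. All the means are thus identifiable if and only if $w<r$.

\paragraph{Obstructions do not suffice in rank three.} Take $r=3$ and five pairs $\{x_i,z_i\}$, $i\in\mathbb Z/5\mathbb Z$, with $S_{x_i}=S_{z_i}=\{x_i,z_i,x_{i+1},z_{i+2}\}$. If $T$ meets exactly the pairs indexed by $I$, then
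\[
|S_T|=|I\cup(I+1)|+|I\cup(I+2)| ,
\]
which equals $4,7,9,10,10$ for $|I|=1,\dots,5$. So every nonempty $T$ has $|\partial T|\ge3$, unless $T$ is one of the pairs or $S_T=\cM$. Condition (b) of Lemma~\ref{lem:forms} reduces to one equation per pair and the three equations $B_\cM\delta=0$. Therefore $\dim\cL^\perp\ge2$.

Yet there is no obstruction. Two distinct indices can be named $i,j$ so that $j-i\notin\{1,2\}$, and deleting $x_{i+1}$ and $z_{i+2}$ then separates pair $i$ from pair $j$. The restriction $r\le2$ in Proposition~\ref{prop:graph}(ii) cannot be removed.

\section*{Conclusion}

With $r$ pivots, mutual masking never prevents estimation of the PPCA loading matrix. Its effect on the means is described by the subspace $\cL$, which governs both identifiability under correlated masks and minimax rates under independent ones. This subspace can be computed from the masking graph and the loadings before any mean is estimated.

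Our rates are for fixed dimension, and the loading estimator uses complete rows, which become rare as $d$ grows. The dependence on $d$ remains open. So does the exact boundary for smooth independent masks, which we have determined for the complete graph but not for arbitrary graphs.

\appendix

\section{Proofs for Section \ref{sec:model}}\label{app:id}

Two facts are used in both appendices. First, if $Bg=0$, then $\Sigma g=\sigma^2g$, and so
\begin{equation}\label{eq:tilt}
\frac{\phi_{\alpha+g}(y)}{\phi_\alpha(y)}=\prod_k\exp\Big(\frac{g_k(y_k-\alpha_k)-g_k^2/2}{\sigma^2}\Big).
\end{equation}
This ratio depends only on the coordinates in the support of $g$.

Second, for $T\subset\cM$, put
\[
\bar\pi_T(y)=\PP(\Omega_T=1\mid Y=y),\qquad f_T(y_{\cO\cup T})=\int\phi_\alpha(y)\bar\pi_T(y)\,dy_{\cM\setminus T}.
\]
By inclusion--exclusion, the density of the observed data on the event that exactly $T$ is observed is $\sum_{A\supset T}(-1)^{|A\setminus T|}\int f_A\,dy_{A\setminus T}$. The total variation distance between the observed distributions of two models therefore satisfies
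\begin{equation}\label{eq:tv}
\mathrm{TV}\le3^d\max_{T\subset\cM}\|f_T-f'_T\|_1 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:forms}}\label{app:forms}

Conditions (b) and (c) are restatements of each other. Assume (a). No edge of $D-\partial T$ enters $T$ from outside, so $T$ is a union of strong components of $D-\partial T$. Summing over them gives (b).

Assume (b), and let $C$ be a strong component of $D-Z$. Let $T$ be the set of vertices from which $C$ can be reached in $D-Z$, including $C$ itself. Both $\partial T$ and $\partial(T\setminus C)$ are contained in $Z$. Hence $B_C\delta_C=B_T\delta_T-B_{T\setminus C}\delta_{T\setminus C}\in\spn B_Z$. \qed

\medskip
In (a), one may enlarge $Z$ to $Z'=\{k\in\cM:b_k\in\spn B_Z\}$, because $C\setminus Z'$ is a union of strong components of $D-Z'$. There are $O(d^{r-1})$ such sets $Z'$ whose span is not $\R^r$, and each requires at most $2d$ sets $T$ in the proof above. Thus $O(d^r)$ of the conditions in (b) imply all the others.

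\subsection{Proof of Theorem \ref{thm:id}}

The law of $Y_\cO$ determines $\alpha_\cO$ and $B_\cJ$. By Lemma~\ref{lem:reg}, proved in Appendix~\ref{app:reg}, the observed distribution also determines $B$ and every $P_TB_T\alpha_T$. Necessity now follows from Lemma~\ref{lem:forms}(b).

For sufficiency, fix $\delta\in\cL^\perp$ and vectors $g_T$ as in Lemma~\ref{lem:forms}(c). We construct mechanisms for the means $\alpha$ and $\alpha+t\delta$, for all $t\in[0,1]$ at once.

\paragraph{Matching one set $T$.} The vector $s=t(\delta-g_T)$ vanishes on $\cO\cup T$. For a function $h$ of $y_{S_T}$, define
\[
R_Th(y)=h(y-s)\,\frac{\phi_{\alpha+t\delta-tg_T}(y)}{\phi_{\alpha+t\delta}(y)} .
\]
By \eqref{eq:tilt}, this is again a function of $y_{S_T}$. Moreover $\phi_{\alpha+t\delta}(y)R_Th(y)=(\phi_\alpha h)(y-s)$. Integrating over $y_{\cM\setminus T}$ removes the translation, so
\begin{equation}\label{eq:match}
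\bar\pi'_T=R_T\bar\pi_T\quad\Longrightarrow\quad f'_T=f_T .
\end{equation}
We need two mechanisms for which this holds for every $T$.

\paragraph{Elementary mechanisms.} A \emph{$T$-product} is a function
\[
h(t,y)=a(t)\prod_{k\in S_T}h_k(t,y_k),
\]
where $a$ and the $h_k$ are continuous and nonnegative, and $\sup_th_k(t,x)=O(e^{-cx^2})$ for some $c>0$. Its \emph{weight} $w_h(t)=\sup_yh(t,y)$ is continuous. Call $h$ \emph{small} if $w_h(0)=0$. By \eqref{eq:tilt}, the maps $R_T$ and $R_T^{-1}$ translate each factor and multiply it by the exponential of an affine function. At $t=0$ they leave each factor unchanged. They therefore preserve $T$-products and smallness.

When $w_h(t)>0$, associate with $h$ the following mechanism. Draw independent uniform variables $U_k$ on $[0,1]$. Observe $Y_m$ if and only if $m\in T$ and
\[
U_k\le h_k(t,Y_k)/\|h_k(t,\cdot)\|_\infty\quad\text{for all }k\in S_m .
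\]
This satisfies \ref{A2}. For $T'\subset T$, the probability of $\{\Omega_{T'}=1\}$ given $Y=y$, multiplied by $w_h(t)$, is
\[
h^{[T']}(t,y)=a(t)\prod_{k\in S_T\setminus S_{T'}}\|h_k(t,\cdot)\|_\infty\prod_{k\in S_{T'}}h_k(t,y_k).
\]
This is a $T'$-product with the same weight as $h$. For $T'\not\subset T$, the probability is zero.

Let $\mathcal H$ be a finite list of pairs $(A,h)$, where $h$ is an $A$-product, and put
\[
F_T=\sum_{(A,h)\in\mathcal H:\ A\supset T}h^{[T]} .
\]
Then $F_\emptyset(t)$ is the total weight. Choose an elementary mechanism from the list with probability proportional to its weight, and include this choice in $U$. The resulting mechanism satisfies \ref{A2}, and $\bar\pi_T=F_T/F_\emptyset$.

\paragraph{Matching all sets.} Start with two lists $\mathcal H$ and $\mathcal H'$, each containing only $(\cM,h_0)$, where $h_0=\prod_{k\in\cM}e^{-\kappa y_k^2}$ and $\kappa>0$. Visit all sets $T$ in order of decreasing cardinality. At each visit we append only small products, and we arrange that $F'_T=R_TF_T$.

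When $T$ is visited, $R_T^{-1}F'_T-F_T$ equals $R_T^{-1}h_0^{[T]}-h_0^{[T]}$ plus a signed sum of small $T$-products. The first difference has the form
\[
\prod_k\tilde e_k-\prod_ke_k=\sum_k(\tilde e_k-e_k)\prod_{j<k}\tilde e_j\prod_{j>k}e_j ,
\]
with $\tilde e_k=e_k$ at $t=0$. Split each $\tilde e_k-e_k$ into its positive and negative parts. We obtain
\[
R_T^{-1}F'_T-F_T=\sum_ih_i^+-\sum_jh_j^- ,
\]
where the sums are finite and all terms are small $T$-products. Append each $(T,h_i^+)$ to $\mathcal H$ and each $(T,R_Th_j^-)$ to $\mathcal H'$. Now $F'_T=R_TF_T$. Only subsets of $T$ are affected, so the equalities obtained earlier are preserved.

The last set is $T=\emptyset$. Since $R_\emptyset$ is the identity on constants, the two lists end with the same total weight $w(t)\ge1$. Hence $\bar\pi'_T=R_T\bar\pi_T$ for all $T$. By \eqref{eq:match} and \eqref{eq:tv}, the observed distributions coincide.

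Neither mechanism uses $Y_\cK$, and both give a complete row with conditional probability at least $h_0(y)/w(t)>0$. Taking $t=1$ proves sufficiency. Finally, choose $\kappa$ so small that $\int h_0\phi_\alpha>1-\eta$. Since $w(t)\to1$ as $t\to0$, the last assertion follows by continuity. \qed

\subsection{Proof of Proposition \ref{prop:graph}}

By Theorem~\ref{thm:id}, $\alpha_m$ is identifiable if and only if $\delta_m=0$ for all $\delta\in\cL^\perp$. We use Lemma~\ref{lem:forms}(a), with $|Z|<r$.

\paragraph{Part (i).} An obstruction $Q$ supports a nonzero $\delta\in\ker B$. By general position, this vector is unique up to scale and has no zero entry on $Q$. For $|Z|<r$, the set $Q\setminus Z$ lies in a single strong component $C$ of $D-Z$. Then $B_C\delta_C=-B_Z\delta_Z$, and $\delta$ vanishes on the other components. So $\delta\in\cL^\perp$.

\paragraph{Part (ii).} For $r=1$, the space $\cL^\perp$ is the direct sum of the spaces $\ker B_C$ over the strong components of $D$. Each is spanned by vectors supported on two vertices, which proves the claim.

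Let $r=2$, and let $\delta\in\cL^\perp$ be nonzero, with support $\Delta$. Since $B_\cM\delta=0$, we have $|\Delta|\ge3$. By (i) and induction, it suffices to reduce $|\Delta|$ by subtracting a vector of $\ker B$ supported on an obstruction.

Among all vertices $z$ and strong components $C$ of $D-\{z\}$ that meet $\Delta$, choose a pair with $|C|$ minimal. Since $B_C\delta_C\in\R b_z$, general position gives $|C\cap\Delta|\ge2$. Consider the deletion of a vertex $w$.
\begin{itemize}
\item If $w\notin C$, then $C$ lies in a single strong component of $D-\{w\}$.
\item If $w\in C$, every strong component $C'$ of $D-\{w\}$ that meets $C\cap\Delta$ contains $z$. Otherwise $C'$ would be strongly connected in $D-\{z\}$, hence contained in $C\setminus\{w\}$, contradicting minimality.
\end{itemize}
The vertices of $C\cap\Delta$ are thus pairwise inseparable. If there are at least three, any three form an obstruction, and we can cancel one entry of $\delta$ without enlarging its support.

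Otherwise $C\cap\Delta=\{x,y\}$. For $w\notin C\cup\{z\}$, let $C'\supset C$ be the corresponding strong component of $D-\{w\}$. If $z\notin C'$, then $C'=C$, and
\[
\delta_xb_x+\delta_yb_y\in\R b_z\cap\R b_w=\{0\},
\]
which contradicts general position. So $z\in C'$. Together with the second item above, this shows that $\{x,y,z\}$ is an obstruction. Since $\delta_xb_x+\delta_yb_y\in\R b_z$, some vector of $\ker B$ supported on $\{x,y,z\}$ agrees with $\delta$ at $x$ and $y$. Subtracting it removes two vertices from the support and adds at most one.

\paragraph{Part (iii).} Let $\delta\in\cL^\perp$ be nonzero, and let $m$ be the first vertex with $\delta_m\ne0$. For the set $Z$ given by the assumption, the strong component $C$ of $m$ satisfies $\delta_mb_m=B_C\delta_C\in\spn B_Z$. This contradicts general position. \qed

\section{Proofs for Section \ref{sec:est}}\label{app:est}

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

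Let $N=S_T\cup\cK$. We have $X=W+B_\cJ^{-1}\epsilon_\cJ$, and $N$ is disjoint from $\cJ$. Gaussian conditioning gives
\begin{equation}\label{eq:reg}
X=G_T^{-1}B_N(Y_N-\alpha_N)+\zeta,\qquad \zeta\sim\mathcal N\big(0,\sigma^2(G_T^{-1}+B_\cJ^{-2})\big),
\end{equation}
with $\zeta$ independent of $Y_N$. The residual $\zeta$ is a function of $Y$, and by \ref{A2}, $\bar\pi_T(Y)$ is a function of $Y_N$. So, given $\Omega_T=1$, the residual has the same law and is still independent of $Y_N$.

Take $T=\cM$. The conditional law of $Y_N$ has a density, hence an invertible covariance. It follows that $\Gamma=G_\cM^{-1}B_N$ and $V=\sigma^2(G_\cM^{-1}+B_\cJ^{-2})$, which gives \eqref{eq:B}. For general $T$, multiply \eqref{eq:reg} by $P_TG_T$, use $P_TB_{\partial T}=0$, and take expectations given $\Omega_T=1$. This gives \eqref{eq:mean}. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\mu$ collect the expectations of $\mathbf 1_{\Omega_T=1}$ times the monomials of degree at most two in $Y_{\cO\cup T}$, for all $T$. Its empirical version satisfies $\E\|\hat\mu-\mu\|^2=O(1/n)$ uniformly. The algorithm is a function of $\hat\mu$.

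All the conditioning events have probability at least $\gamma$. Given $\Omega_\cM=1$, the projection of $Y$ on any unit vector has density at most $(\gamma\sigma\sqrt{2\pi})^{-1}$, so its variance is bounded below. The eigenvalues of $B_\cJ^2$ and $G_\cM^{-1}$ are bounded above and below on $\mathcal B$. Thus all the inverses and square roots in steps 1 and 2 are uniformly Lipschitz near their population arguments. Projection onto $\mathcal B$ at most doubles the error. So there is a fixed $c>0$ such that $\|\hat B-B\|=O(\|\hat\mu-\mu\|)$ whenever $\|\hat\mu-\mu\|\le c$.

Write the equations \eqref{eq:mean} as $H(B)\alpha_\cM=h$. By Lemma~\ref{lem:forms}, $\ker H(B)=\cL^\perp$, so the Moore--Penrose inverse satisfies $H(B)^+h=\mathrm{Proj}_\cL\,\alpha_\cM$. This inverse is Lipschitz on any compact set of matrices of constant rank. By the assumptions on $\mathcal B$, the maps $B\mapsto P_T$, $B\mapsto H(B)$ and $B\mapsto H(B)^+$ are therefore Lipschitz on $\mathcal B$. The error of $\hat a$ is then also $O(\|\hat\mu-\mu\|)$ on the same event. The complementary event has probability $O(1/n)$, and both errors are bounded. \qed

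\subsection{Proof of Theorem \ref{thm:rates}}

Since $\cP_\eta^{\rm ind}\subset\cP_\eta$, we prove the upper bounds for $\cP_\eta$ and the lower bounds for $\cP_\eta^{\rm ind}$. For $v\in\cL$, the upper bound follows from Proposition~\ref{prop:upper}. The lower bound $n^{-1/2}$ already holds in the Gaussian location model with no missing values.

\paragraph{Logarithmic upper bound.} We include a short proof of this known rate. Estimate $\alpha_m$ by the midpoint of the largest and smallest observed entries of column $m$, truncated to $[-1,1]$, and by $0$ if there are none. Let $Z^*$ be the largest observed entry, centred at $\alpha_m$ and divided by $\Sigma_{mm}^{1/2}$, with $Z^*=-\infty$ if there are none.

Let $\bar\Phi$ be the standard Gaussian tail, and define $a_n\sim\sqrt{2\log n}$ by $n\bar\Phi(a_n)=1$. Since $-(\log\bar\Phi)'(x)\ge x$, for $0\le x\le a_n/2$ we have
\begin{align*}
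\PP(Z^*>a_n+x)&\le n\bar\Phi(a_n+x)\le e^{-a_nx},\\
\PP(Z^*\le a_n-x)&\le\exp\{-n(1-\eta)\bar\Phi(a_n-x)\}\le\exp\{-(1-\eta)e^{a_nx/2}\}.
\end{align*}
The symmetric bounds hold for the minimum. The truncated error is at most $2$, so integrating these bounds gives an expected error $O(1/a_n)$.

\medskip
It remains to prove the lower bound for $v\notin\cL$. Choose $\delta\in\cL^\perp$ with $v^\top\delta\ne0$. Model $0$ has mean $t\delta$ and independent MCAR masks, each equal to $1$ with probability $\rho$. Model $1$ has mean $0$. We first construct its mechanism with a variable $U$, and then remove $U$. The construction combines three familiar devices: M\"obius inversion over connected sets (compare \cite{drton}), parity along a tree (compare \cite{shpitser}), and randomisation over a fine partition (as in \cite{robins}).

\paragraph{Step 1: decomposition over connected sets.} Say that $m$ and $m'$ \emph{overlap} if $S_m\cap S_{m'}\ne\emptyset$. In this proof, connectedness refers to the undirected graph of overlaps. Choose $g_T$ as in Lemma~\ref{lem:forms}(c) for each connected $T$. If $T$ has connected components $T_i$, put $g_T=\sum_ig_{T_i}$. The sets $S_{T_i}\supset T_i$ are disjoint, so this $g_T$ also satisfies (c). For $k\in\cM$, define
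\[
\ell_{T,k}(x)=\frac{tg_{T,k}\,x-t^2g_{T,k}^2/2}{\sigma^2},\qquad
\lambda_{A,k}=\sum_{T\subset A}(-1)^{|A\setminus T|}\ell_{T,k} .
\]
By M\"obius inversion and \eqref{eq:tilt},
\begin{equation}\label{eq:mobius}
\frac{\phi_{tg_T}(y)}{\phi_0(y)}=\prod_{A\subset T}\ \prod_{k\in\cM}e^{\lambda_{A,k}(y_k)} .
\end{equation}
Clearly $\lambda_{A,k}=0$ if $k\notin S_A$. It also vanishes if $A$ is disconnected. Indeed, write $A=A_1\cup A_2$ with $A_1,A_2$ nonempty and $S_{A_1}\cap S_{A_2}=\emptyset$. For $T\subset A$ we have $\ell_{T,k}=\ell_{T\cap A_1,k}+\ell_{T\cap A_2,k}$, and the alternating sum of each term is zero. Finally, $|\lambda_{A,k}(x)|=O(t(1+|x|))$ for $t\le1$.

\paragraph{Step 2: producing one factor.} Consider a pair $(A,k)$ with $A$ connected and $k\in S_A$. Choose a spanning tree of $A$, and put an independent uniform sign on each of its edges. Let $\xi_m$ be the product of the signs on the edges at $m$, with $\xi_m=1$ if $A=\{m\}$. Some tree edge leaves every nonempty proper subset of $A$. Hence, for $A'\subset A$,
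\[
\E\prod_{m\in A'}\xi_m=\begin{cases}1&\text{if }A'=\emptyset\text{ or }A'=A,\\0&\text{otherwise.}\end{cases}
\]
Choose $m^*\in A$ with $k\in S_{m^*}$. Let $\varepsilon\in(0,1)$, and let $\chi$ denote truncation to $[-1,1]$. Put
\[
q^{A,k}_m=\begin{cases}
1+\varepsilon\xi_m\,\chi\big(\varepsilon^{-|A|}(e^{\lambda_{A,k}(y_k)}-1)\big)&\text{if }m=m^*,\\
1+\varepsilon\xi_m&\text{if }m\in A\setminus\{m^*\},\\
1&\text{if }m\notin A .
\end{cases}
\]
Whenever the truncation is inactive, expanding the product and averaging over the signs gives
\begin{equation}\label{eq:factor}
\E\prod_{m\in T}q_m^{A,k}=\begin{cases}e^{\lambda_{A,k}(y_k)}&\text{if }A\subset T,\\1&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Step 3: comparing the two models.} Use independent signs for the different pairs $(A,k)$, and let $U$ collect all the signs. Define the mechanism of model $1$ by
\[
\pi_m=\rho\prod_{(A,k)}q_m^{A,k}.
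\]
If there are $L$ pairs, take $\rho=(1+\varepsilon)^{-L}$, and fix $\varepsilon$ so small that $\rho^d(1-\varepsilon)^{Ld}\ge1-\eta$. Then $\pi_m\le1$ and $\prod_m\pi_m\ge1-\eta$ for all $y$ and all signs. Model $0$ belongs to $\cP_\eta^{\rm ind}$ for small $t$.

For some $c>0$ and all small $t$, no truncation is active on $\{\|y_\cM\|_\infty\le c/t\}$. On this set, \eqref{eq:mobius} and \eqref{eq:factor} give
\[
\phi_0\,\bar\pi_T=\rho^{|T|}\phi_{tg_T}.
\]
Its complement has mass $O(e^{-c'/t^2})$ under both $\phi_0$ and $\phi_{tg_T}$, for some $c'>0$. Since $g_T$ and $\delta$ agree on $\cO\cup T$, the marginal of $\rho^{|T|}\phi_{tg_T}$ on these coordinates is exactly the function $f_T$ of model $0$. By \eqref{eq:tv}, the observed distributions of one row are at distance $O(e^{-c'/t^2})$. Choose $t^2=c'/(2\log n)$. The distributions of $n$ rows are then at distance $O(1/n)$.

\paragraph{Step 4: making the masks independent.} Each sign is used by only two masks $m$ and $m'$, and these overlap. Assign the sign to a variable in $S_m\cap S_{m'}$, and let $U_k$ be the vector of signs assigned to $k$. The $U_k$ are independent, and $\pi_m$ depends only on $(y_k,U_k)_{k\in S_m}$.

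For each $k\in\cM$, divide $\R$ into $n^3$ intervals of equal probability for $Y_k$ in model $1$. Draw a table containing an independent copy of $U_k$ for each $k$ and each interval. In $\pi_m$, replace $U_k$ by the entry for the interval containing $y_k$. For every fixed table, $\pi_m$ is now a function of $y_{S_m}$ alone. This defines an element of $\cP_\eta^{\rm ind}$ with mean $0$.

With probability at least $1-d/n$, no two of the $n$ rows fall in the same interval in any coordinate. Given such rows, the table entries that they use are independent, exactly as in model $1$. So the distribution $Q_1$ of the sample, averaged over tables, is within $d/n$ of its distribution in model $1$. It is therefore within $O(1/n)$ of its distribution $Q_0$ in model $0$. For any estimator, Le Cam's inequality gives
\begin{equation}\label{eq:lecam}
\E_{Q_0}|\hat\psi-tv^\top\delta|+\E_{Q_1}|\hat\psi|\ \ge\ t\,|v^\top\delta|\,\big(1-\mathrm{TV}(Q_0,Q_1)\big).
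\end{equation}
Each term on the left is at most the maximal risk over $\cP_\eta^{\rm ind}$. Since $t\asymp(\log n)^{-1/2}$, the proof is complete. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}

Label $C=\{1,\dots,s\}$. We let all variables outside $C$ be always observed, so we may count them in $\cO$ and apply \eqref{eq:tv} to sets $T\subset C$. We compare the means $t\delta$ and $0$, where $t=\varepsilon^{2s+1}$ and $\varepsilon\to0$. Implied constants do not depend on $\varepsilon$. The masks will share a phase $\theta$, chosen so that it averages out as soon as one variable is missing.

\paragraph{Step 1: prescribing averages over the phase.} Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. For $A\subset C$, let $e_A(\theta)=\prod_{m\in A}\cos(3^m\theta)$. Signed sums of distinct powers of $3$ are all different, so $\langle e_Ae_{A'}\rangle=2^{-|A|}\mathbf 1_{A=A'}$. Put
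\[
u_T=\prod_{m\in T}\big(1+\varepsilon\cos(3^m\theta)\big),\qquad
u_T^*=\sum_{T\subset A\subset C}(-1)^{|A\setminus T|}(2/\varepsilon)^{|A|}e_A .
\]
Then $\langle u_T\rangle=1$ and $\langle u_T^*u_{T'}\rangle=\mathbf 1_{T=T'}$. The function $u^*_T$ and each of its derivatives are $O(\varepsilon^{-s})$.

For $\emptyset\ne T\subsetneq C$, let $c_{T,m}=1/|T|$ if $m\in T$, and $c_{T,m}=-1/(s-|T|)$ otherwise. For $z=(z_T)_{\emptyset\ne T\subset C}$, define
\begin{align*}
x_m(\theta,z)&=\varepsilon^{2s}\Big(\frac{z_C}{s}+\sum_{\emptyset\ne T\subsetneq C}z_Tc_{T,m}u_T^*(\theta)\Big),\\
\Psi_T(z)&=\varepsilon^{-2s}\Big(\Big\langle u_T\exp\sum_{m\in T}x_m\Big\rangle-1\Big).
\end{align*}
Note that $\sum_{m\in C}x_m=\varepsilon^{2s}z_C$ does not depend on $\theta$.

We have $\Psi(0)=0$. At the origin, $\partial\Psi_T/\partial z_{T'}=\mathbf 1_{T=T'}$ for $T'\ne C$, and $\partial\Psi_T/\partial z_C=|T|/s$. This Jacobian is invertible and does not depend on $\varepsilon$. On the unit ball, derivatives of order $j\ge2$ are $O(\varepsilon^{sj-2s})=O(1)$. By the inverse function theorem, there are a constant $c_0>0$, independent of $\varepsilon$, and a smooth curve $z(\tau)$ in the unit ball such that
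\[
\Psi_T(z(\tau))=\tau\qquad\text{for all }\emptyset\ne T\subset C\text{ and }|\tau|\le c_0 .
\]
Each derivative of this curve is bounded uniformly in $\varepsilon$.

\paragraph{Step 2: the mechanisms.} By \eqref{eq:tilt}, $\ell=\log(\phi_{t\delta}/\phi_0)$ is an affine function of $y_C$, and the coefficients of $\varepsilon^{-2s}\ell$ are $O(\varepsilon)$. Fix a smooth compactly supported function $\chi$ that equals the identity near $0$ and satisfies $|\chi|\le\min(1,c_0/2)$. Put
\[
\tilde\ell=\varepsilon^{2s}\chi(\varepsilon^{-2s}\ell),\qquad \tau(y)=\varepsilon^{-2s}\big(e^{\tilde\ell(y)}-1\big).
\]
Then $|\tau|\le c_0$, and each derivative of $\tau$ is uniformly bounded. Since $\tilde\ell=\ell$ on a ball of radius of order $1/\varepsilon$,
\begin{equation}\label{eq:trunc}
\|\phi_0e^{\tilde\ell}-\phi_{t\delta}\|_1=O(e^{-c/\varepsilon^2})
\end{equation}
for some $c>0$. Fix $\rho\in(0,1)$ with $\rho^s>1-\eta$, and set
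\[
q_m(\theta)=\rho\big(1+\varepsilon\cos(3^m\theta)\big),\qquad
q'_m(\theta,y)=q_m(\theta)\exp x_m\big(\theta,z(\tau(y))\big).
\]
Let $\lambda=\varepsilon^{-1/(\beta+1)}$ and $\theta(y)=\lambda\sum_{k\in C}y_k$. Use independent masks with $\pi_m(y)=q_m(\theta(y))$ for the mean $t\delta$, and with $\pi'_m(y)=q'_m(\theta(y),y)$ for the mean $0$. These functions depend only on $y_C$.

The functions $q_m-\rho$ and $q'_m-\rho$, and each of their derivatives, are $O(\varepsilon)$. The derivatives of $\pi_m$ and $\pi'_m$ of orders $1$ to $\beta$ are thus $O(\varepsilon\lambda^\beta)=o(1)$. Both models belong to $\cP_\eta^\beta$ for small $\varepsilon$.

\paragraph{Step 3: comparing the two models.} We have $f_\emptyset=f'_\emptyset$, because $\delta$ is supported in $C$. For nonempty $T\subset C$, put
\[
\Delta_T(\theta,y)=\prod_{m\in T}q'_m(\theta,y)-e^{\tilde\ell(y)}\prod_{m\in T}q_m(\theta).
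\]
By Step 1, $\langle\Delta_T(\cdot,y)\rangle=0$ for every $y$. For $T=C$, the ratio of the two products does not depend on $\theta$, so $\Delta_C=0$ identically.

For $T\ne C$, choose $k\in C\setminus T$. Let $\Delta_T^{(-j)}$ be the periodic $j$-th antiderivative in $\theta$ with zero average. Integrating by parts $j$ times in $y_k$ gives
\[
\int\Delta_T(\theta(y),y)\,\phi_0(y)\,dy_k
=(-\lambda)^{-j}\int\Big[\partial_{y_k}^j\big(\Delta_T^{(-j)}(\theta,y)\,\phi_0(y)\big)\Big]_{\theta=\theta(y)}dy_k ,
\]
where the derivative is taken at fixed $\theta$. The derivatives of $\Delta_T^{(-j)}$ are uniformly bounded, and those of $\phi_0$ are integrable. So the right side has $L^1$ norm $O(\lambda^{-j})$ in the remaining variables.

Together with \eqref{eq:trunc}, this gives $\|f_T-f'_T\|_1=O(\lambda^{-j})$ for all $T$ and every fixed $j$. Take $\varepsilon=n^{-a/(4s+2)}$, so that $t=n^{-a/2}$, and take $j$ so large that $n\lambda^{-j}\to0$. By \eqref{eq:tv}, the distance between the distributions of the two samples tends to zero. Inequality \eqref{eq:lecam} then gives $\mathcal R_n(v,\cP_\eta^\beta)\ge|v^\top\delta|\,n^{-a/2}/4$ for large $n$. \qed

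\end{document}
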